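# DPDA Revisited: Short Proofs of Price Privacy and Platform Revenue in a Double Auction for Mobile Crowd Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DPDA scheme of Jin, Li, Guo and Yang is a double auction for mobile crowd sensing (MCS) that draws two uniform prices from a fixed finite subset of $(0,1]$. Its principal guarantees are differential privacy of these prices and a lower bound on the expected platform revenue. In this paper, we give short, self-contained proofs of both. Privacy follows by placing every selection probability in one fixed interval, and it holds between arbitrary bid profiles. The revenue bound follows from one application of Jensen's inequality, with no tail estimate, entropy or case distinction, and its additive term is less than a third of the original one. We also recover the remaining guarantees of the scheme, halving the truthfulness parameter for misreported bids and asks. As in the original analysis, privacy covers the prices and not the task assignment.**

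## I. Introduction

In an MCS market, requestors buy sensing tasks from mobile workers through a platform. Prices computed from their bids can reveal those bids. Jin, Li, Guo and Yang [1] address this with DPDA, which computes a greedy assignment for every candidate pair of prices and then draws one pair by the exponential mechanism [2].

Two theorems carry their analysis. The prices are $\epsilon$-differentially private [1, Theorem 2], and the platform revenue $PR$ satisfies [1, Theorem 7]

$$E[PR]\ \ge\ \frac{Q}{K}\,OPT-\frac{6K}{\epsilon}\ln\Big(e+\frac{\epsilon\, OPT\,|\Gamma^2|}{2K}\Big). \tag{1}$$

Here $K$ is the number of tasks, $\Gamma\subset(0,1]$ is the fixed finite price set, $Q$ is the greedy revenue at the best price pair, and $OPT$ is the optimal revenue when each task is traded at most once.

Both theorems are proved in [1] along the lines of the general theory of the exponential mechanism. DPDA has a special feature that makes most of this theory unnecessary: *whatever the bids, every sampling weight lies between $1$ and $e^{\epsilon/2}$.* Starting from this observation, we make the following contributions.

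- We prove privacy of the prices without a sensitivity estimate. The proof applies even if all bids and asks change at once.
- We prove (1) by one chain of inequalities, with $6K$ replaced by $2K$ and $e$ replaced by $1$.
- We derive approximate truthfulness in bids and asks for both sides of the market by a single argument, with half the parameter of [1].

No result of [1] or of the privacy literature is used in our proofs. The only analytic facts needed are Jensen's inequality and $1-y\le e^{-y}$.

Section II discusses earlier work. Sections III and IV specify the model and the scheme. Section V contains the proofs, Section VI compares them with earlier ones, and Section VII concludes.

## II. Related Work

McSherry and Talwar [2] introduced the exponential mechanism and observed that privacy yields approximate truthfulness. They bound its expected score by comparing the probabilities of two level sets and choosing a threshold. The proof of (1) in [1] follows this plan.

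The shortest earlier route to (1) that we know uses the standard entropy bound, as in Bassily et al. [3] and Steinke and Ullman [4, Claim 2.3]. It states that sampling one of $n$ outcomes with probability proportional to $e^{\lambda q}$, for $\lambda>0$, gives $E[q]\ge\max q-(\ln n)/\lambda$. This is the closest work to our revenue proof, and our Jensen step is a form of the convexity argument behind it. However, the logarithm in (1) can be much smaller than $\ln n$, so that route needs a separate argument for small $OPT$. We instead estimate the normalizing constant in a way that produces the required logarithm directly.

The usual privacy proof compares weights and normalizing constants on neighboring inputs [2], [4, Claim 2.2]. Husain, Cranko and Nock [5] use another criterion in private sampling: distributions within a factor $e^{\epsilon/2}$ of a common reference are within a factor $e^\epsilon$ of each other. This criterion is not ours. We only observe that DPDA meets it with the uniform reference. Our truthfulness proof combines the familiar posted-price argument, surveyed by Pai and Roth [6], with Doeblin's classical device of subtracting a common lower bound from two distributions.

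Other private double auctions include those of Chen et al. [7], which protects the clearing prices, and Diana et al. [8], which also protects the allocation in the sense of joint differential privacy. We do not analyze these schemes.

## III. System Model and Problem Statement

We use the model of [1]. There are $N$ requestors, $M$ workers and a trusted platform.

- Requestor $R_i$ has a nonempty task set $T_i$ at a given location, a per-task value $v_i$ and a bid $b_i$.
- Worker $W_j$ has a location, a travel budget, a set $\tau_j$ of acceptable tasks, a per-task cost $c_j$ and an ask $s_j$.

Values, costs, bids and asks lie in $(0,1]$. Each task belongs to one requestor, so there are $K=\sum_i|T_i|\ge1$ tasks. Prices come from a nonempty finite set $\Gamma\subset(0,1]$ chosen in advance. A *profile* is a vector $(\boldsymbol b,\boldsymbol s)$ of bids and asks. All other data are fixed.

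### A. Problem Formulation

Let $x_{i,j}$ be the number of tasks that $W_j$ performs for $R_i$. With per-task charges $a_i\in\Gamma$ and payments $p_j\in\Gamma$, the platform earns $\sum_{i,j}(a_i-p_j)x_{i,j}$. Let $OPT$ be the maximum of this sum over all prices and all assignments that serve each winning requestor fully and respect the workers' task sets and travel budgets.

As in [1, inequality (6)], a task earns revenue at most once. Its margin is at most $1$, and the platform may decline to trade, so

$$0\le OPT\le K. \tag{2}$$

We need nothing else about $OPT$.

### B. Objectives and Assumptions

**Definition 1.** ***Differential Privacy.*** *Let $\epsilon>0$. The scheme is $\epsilon$-differentially private if $P(S)\le e^\epsilon P'(S)$ for every set $S$ of price pairs, whenever $P$ and $P'$ are the price distributions of two profiles that differ in one entry.*

This is the property proved in [1]. It makes no claim about an observer who also sees the assignment.

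**Definition 2.** ***Economic Properties.*** *The utility of $R_i$ is $(v_i-a_i)\sum_jx_{i,j}$, and that of $W_j$ is $(p_j-c_j)\sum_ix_{i,j}$. The scheme is*

- *$\gamma$-truthful if, whatever the others report, a false bid or ask raises a player's expected utility by at most $\gamma$;*
- *individually rational if a truthful player never has negative utility;*
- *budget-balanced if the platform revenue is never negative.*

## IV. DPDA Scheme Design

We recall the two stages of the scheme. As in [1, Definition 6], the candidate price pairs are

$$\Omega=\{(a,p)\in\Gamma^2:a\ge p\},\qquad n=|\Omega|\le|\Gamma^2|.$$

### A. Winner Determination

At $\omega=(a,p)\in\Omega$, call $R_i$ *eligible* if $b_i\ge a$, and $W_j$ *eligible* if $s_j\le p$. Eligible requestors are processed in decreasing order of $|T_i|$.

While $R_i$ has a nonempty set $T$ of unassigned tasks, the platform scans the eligible workers that accept a task in $T$ and can reach $R_i$. It selects one minimizing

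$$\frac{|T|-|T\cap\tau_j|}{D_j-d_{i,j}},$$

where $D_j$ is the worker's remaining travel budget and $d_{i,j}$ is its current distance from $R_i$. That worker takes $T\cap\tau_j$, and its location and budget are updated. If there is no such worker, $R_i$ loses and its tentative assignments are undone. Ties are broken by index, and a zero denominator gives score $+\infty$.

Let $\Delta_p^a$ be the number of tasks finally assigned. Apart from the running time, our analysis uses only two evident properties of this procedure.

- **(P1)** Each task is assigned at most once, and only to a worker who accepts it.
- **(P2)** Ineligible players do not trade, and the profile affects the assignment only through the set of eligible players.

Rejecting a partly served requestor follows the text of [1], whose pseudocode omits the undoing step. Both properties also hold if partial assignments are kept and counted in $\Delta_p^a$.

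### B. Pricing

At $\omega=(a,p)$, each assigned task is charged $a$ and paid $p$. The revenue is $q(\omega)=(a-p)\Delta_p^a$, and we write $Q=\max_\omega q(\omega)$. The platform draws $\omega$ with probability

$$P(\omega)=\frac{e^{\lambda q(\omega)}}{Z},\qquad \lambda=\frac{\epsilon}{2K},\qquad Z=\sum_{\omega\in\Omega}e^{\lambda q(\omega)},$$

and earns $PR=q(\omega)$. Since $0\le a-p\le1$ and $\Delta_p^a\le K$ by (P1),

$$0\le q(\omega)\le K,\qquad\text{that is,}\qquad 1\le e^{\lambda q(\omega)}\le e^{\epsilon/2}. \tag{3}$$

## V. Analysis

We treat the guarantees in the order of [1]. The principal ones are Theorems 1 and 5, and neither depends on any other theorem.

**Theorem 1.** *The price distributions $P,P'$ of any two profiles satisfy $P(S)\le e^\epsilon P'(S)$ for all $S\subseteq\Omega$. In particular, DPDA is $\epsilon$-differentially private in the sense of Definition 1.*

*Proof:* By (3), $n\le Z\le ne^{\epsilon/2}$. Hence, for every profile and every $\omega$,

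$$\frac{e^{-\epsilon/2}}{n}\le P(\omega)\le\frac{e^{\epsilon/2}}{n}. \tag{4}$$

The endpoints do not depend on the profile and have ratio $e^\epsilon$. Thus $P(\omega)\le e^\epsilon P'(\omega)$, and we sum over $S$. ■

The lower bound in (4) also controls incentives. Let $H$ be the largest of the numbers $|T_i|$ and $|\tau_j|$. The parameter obtained in [1, Theorem 3] is $\epsilon H$.

**Theorem 2.** *DPDA is $\gamma$-truthful in bids and asks, with $\gamma=(1-e^{-\epsilon/2})H\le\epsilon H/2$.*

*Proof:* Fix a player and the reports of the others. At $\omega=(a,p)$, let $g$ be the player's gain per task, namely $v_i-a$ or $p-c_j$. Let $X$ be the number of tasks it trades if eligible. By (P1), $X\le H$. By (P2), $X$ does not depend on the player's report, so every report yields utility $Xg$ or $0$.

A true report makes the player eligible exactly when $g\ge0$. It therefore yields $u=\max\{Xg,0\}\in[0,H]$, and a false report yields some $u'\le u$.

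Let $P$ and $P'$ be the price distributions under the true and the false report. Both are at least $m=e^{-\epsilon/2}/n$ everywhere by (4), so

$$\sum_\omega P'u'-\sum_\omega Pu\ \le\ \sum_\omega(P'-m)\,u\ \le\ (1-nm)H=\gamma.\qquad ■$$

**Theorem 3.** *DPDA is individually rational and budget-balanced.*

*Proof:* We have $u\ge0$ in the preceding proof, and $q\ge0$ by (3). ■

For completeness, we include the operation count of [1, Theorem 6], whose argument is unchanged.

**Theorem 4.** *If evaluating a score or updating a worker counts as one operation, DPDA takes $\mathcal O(\max\{N\log N,KM\}\cdot|\Gamma^2|)$ operations.*

*Proof:* Each price pair requires one sort of the requestors. Each scan of the workers either assigns a task of the current requestor or rejects it with a task left over. Hence there are at most $\sum_i|T_i|=K$ scans per pair, each of cost $\mathcal O(M)$. ■

We now turn to the revenue bound.

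**Theorem 5.** *For every profile and every $\epsilon>0$,*

$$E[PR]\ \ge\ \frac{Q}{K}\,OPT-\frac{2K}{\epsilon}\ln\Big(1+\frac{\epsilon\,OPT\,|\Gamma^2|}{2K}\Big).$$

*In particular, (1) holds.*

*Proof:* Put $B=Q\cdot OPT/K$. By (2) and (3), $0\le B\le\min\{Q,OPT\}$. The sum $Z$ has $n$ terms, each at least $1$ and one equal to $e^{\lambda Q}$. Thus $Z\ge n$ and $Z\ge e^{\lambda B}$.

Apply Jensen's inequality and then $e^y\le1+ye^y$, which is $1-y\le e^{-y}$ rearranged:

$$e^{\lambda(B-E[PR])}\ \le\ \sum_{\omega}\frac{e^{\lambda q(\omega)}}{Z}\,e^{\lambda(B-q(\omega))}\ =\ \frac{n\,e^{\lambda B}}{Z}\ \le\ \frac nZ+n\lambda B\,\frac{e^{\lambda B}}{Z}\ \le\ 1+n\lambda B. \tag{5}$$

Taking logarithms gives $E[PR]\ge B-\lambda^{-1}\ln(1+n\lambda B)$. Finally, $nB\le|\Gamma^2|\,OPT$ and $\lambda=\epsilon/(2K)$. ■

## VI. Evaluation

The scheme is unchanged, so we compare proofs and report no simulations.

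### A. Platform Revenue

The following table lists the steps of each complete proof of (1).

| Proof | Steps |
|---|---|
| Tail method [1], [2] | Introduce an intermediate optimum and two level sets. Prove a tail bound and convert it to an expectation bound. Choose a threshold and verify an implicit inequality for it. |
| Entropy method [3], [4], applied to DPDA | Express $E[PR]$ through $\ln Z$ and the entropy of $P$. Bound the entropy by $\ln n$ using convexity. Bound $Z$ from below. Treat $\lambda\,OPT\ge1$ and $\lambda\,OPT<1$ separately. |
| Theorem 5 | Bound $Z$ from below and apply (5). |

The entropy method is already short, and it too yields the coefficient $2K/\epsilon$. Our saving over it is accordingly smaller than over [1], and consists in removing both the entropy and the case distinction. The weights cancel in (5), and the bounds $Z\ge n$ and $Z\ge e^{\lambda B}$ give the two terms inside the logarithm.

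Nothing is lost by this shortcut. With $Q$ in place of $B$, the middle expression of (5) is at most $n$, which recovers the entropy bound $E[PR]\ge Q-(\ln n)/\lambda$ as well.

### B. Privacy Protection

The standard proof bounds the effect of one report on the scores, then on the weights, and then on $Z$. Theorem 1 needs only (4), a statement about a single profile, and its conclusion covers any number of changed reports. The shortcut is available because DPDA scales its scores by $K$, which bounds the entire revenue. It does not replace the standard proof for exponential mechanisms scaled by a smaller sensitivity.

## VII. Conclusion

The sampling weights of DPDA always lie in $[1,e^{\epsilon/2}]$. This gives privacy of the prices at once, and the revenue bound after one application of Jensen's inequality. Together with the posted-price argument and the operation count, we obtain the guarantees of Theorems 2–7 of [1], with stronger statements for privacy, truthfulness and revenue.
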